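# ONE INCREMENT SUFFICES: A SHORT PROOF OF THE NON-GAUSSIAN RISK BOUND FOR NEURAL-INFORMED SHRINKAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Monte Carlo (MC) estimate of several derivative prices can be improved by shrinking it toward a neural prediction. Anonymous (2026) bounds the risk of the resulting positive-part James–Stein estimator, called NISE, under a third-moment assumption. However, the shrinkage map has a discontinuous derivative, and the existing proof passes through Gaussian smoothing, an approximate Stein identity, and an optimized bandwidth. We replace these steps by one algebraic inequality for an increment of the shrinkage map. The new proof takes no derivatives and recovers the theorem with its original hypotheses and constants. It also reduces the remainder from $O(N^{-1/4})$ to $O(N^{-1/2})$, where $N$ is the number of paths. Moreover, it shows that NISE strictly dominates MC for every prediction once $N$ exceeds an explicit threshold.

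## 1 INTRODUCTION

James–Stein shrinkage lowers the risk of a Gaussian sample mean in dimension $J\ge3$, whatever target is used (Stein, 1956; James & Stein, 1961). Anonymous (2026) applies it to derivative pricing, taking the target from a neural PDE solver, under the name *Neural-Informed Shrinkage Estimation* (NISE). Simulated payoffs are rarely Gaussian, so the main theorem of that paper, its Theorem 2, bounds the risk for any payoff law with a finite third moment.

The proof given there, the only one known to us, approximates Gaussian integration by parts. That approach requires a vector field with a Lipschitz Jacobian. **However**, the Jacobian of the positive-part rule jumps across a sphere. The field is therefore smoothed, and the smoothing error is balanced against the error in Stein's identity.

The starting point of this paper is that a risk bound needs only one side of Stein's identity, and that this side can be obtained from the unsmoothed field by algebra. The **contributions** are the following.

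- *A Short Proof at Full Strength.* We prove the main theorem of Anonymous (2026), restated as Theorem 2, by removing one path from the sample and averaging a deterministic inequality. The complete argument is in Appendices B.1–B.3.
- *A Sharper Bound from the Same Argument.* The proof yields an $O(N^{-1/2})$ remainder. It also gives strict dominance for all targets when $N>169\gamma_3^2/(J-2)^3$, where $\gamma_3$ is the standardized third moment (Theorem 3). This threshold is optimal up to an absolute constant (Proposition 1).

## 2 RELATED WORK

**Gaussian shrinkage.** Inadmissibility of the sample mean is due to Stein (1956), and the explicit rule to James & Stein (1961). The positive-part rule belongs to the minimax family of Baranchik (1970). The usual risk calculation is the integration by parts of Stein (1981).

**Shrinkage without Gaussianity.** Brown (1966) extends inadmissibility to general location problems. Shinozaki (1984) and Xu (1997) construct explicit dominating estimators from low-order moments, mainly under symmetry assumptions. Fathi et al. (2022) obtain risk bounds through Stein kernels and zero-bias distributions.

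**Leave-one-out arguments.** Removing one summand to create independence is a basic device of Stein's method (Stein, 1972; Chen et al., 2011), and Anonymous (2026) uses it as well. Appendix A specifies which ideas we take from these works.

## 3 PROBLEM SETUP AND PRELIMINARIES

We keep the setting and notation of Anonymous (2026).

**Monte Carlo estimator.** The discounted payoffs of $J$ contracts along $N$ simulated paths are vectors $Y^{(1)},\dots,Y^{(N)}\in\mathbb R^J$. They are i.i.d., with mean $\theta$ (the price vector) and covariance $\Sigma_Y$. Their average $\hat\theta$ has covariance $\Sigma=\Sigma_Y/N$.

**Shrinkage estimator.** Given a prediction $\tilde\theta\in\mathbb R^J$, NISE with the exact covariance is

$$
\hat\theta_{\rm NISE}=\tilde\theta+\hat\alpha(\hat\theta-\tilde\theta),\qquad
\hat\alpha=\Big(1-\frac{J-2}{W}\Big)_+,\qquad
W=(\hat\theta-\tilde\theta)^\top\Sigma^{-1}(\hat\theta-\tilde\theta),
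\tag{1}
$$

with $\hat\alpha=0$ if $W=0$.

**Excess risk.** For the Mahalanobis loss $L_M(\delta,\theta)=(\delta-\theta)^\top\Sigma^{-1}(\delta-\theta)$, write

$$
\Delta:=\mathbb E\big[L_M(\hat\theta_{\rm NISE},\theta)\big]-\mathbb E\big[L_M(\hat\theta,\theta)\big].
$$

Thus $\Delta<0$ means that NISE has strictly smaller risk than MC.

## 4 RISK BOUNDS FROM ONE INCREMENT

### 4.1 The shrinkage field

Put

$$
c:=J-2,\qquad \rho(x):=\max\{\|x\|,\sqrt c\},\qquad f(x):=\frac{x}{\rho(x)^2}.
\tag{2}
$$

In whitened coordinates centered at the target, NISE is the map $z\mapsto z-cf(z)$. We split $z=x+v$, where $v$ is the contribution of one path. The risk then depends on the two quantities $v^\top(f(x+v)-f(x))$ and $\|f(x+v)\|^2$.

Lemma 1 bounds both by expressions in which every term, including the error, carries the same factor $\rho(x)^{-2}$. This factor is independent of $v$, so only moments of $v$ remain to be computed.

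### 4.2 The Gaussian bound

The Gaussian result serves as a benchmark. We recover it as a limiting case in Appendix B.4, and no other proof uses it.

**Theorem 1** (Anonymous, 2026, Theorem 1). *Let $J\ge3$ and $\hat\theta\sim\mathcal N(\theta,\Sigma)$ with $\Sigma$ positive definite. For a fixed target $\tilde\theta$, or conditionally on a target independent of $\hat\theta$,*

$$
\Delta\le-\frac{(J-2)^2}{L_M(\tilde\theta,\theta)+2J-2}<0 .
$$

### 4.3 Finite-sample bounds under a third moment

**Assumption 1.** *The vectors $Y^{(n)}$ are i.i.d. with mean $\theta$ and a finite, positive definite covariance $\Sigma_Y$, and $\gamma_3:=\mathbb E\|\Sigma_Y^{-1/2}(Y^{(1)}-\theta)\|^3<\infty$.*

**Theorem 2** (Anonymous, 2026, Theorem 2). *Under Assumption 1, let $J\ge3$, fix $\tilde\theta\in\mathbb R^J$, and set $\lambda:=(\theta-\tilde\theta)^\top\Sigma_Y^{-1}(\theta-\tilde\theta)$. For all $N\ge1$ and $\theta\in\mathbb R^J$,*

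$$
\Delta\le-\frac{(J-2)^2}{N\lambda+2J-2+3\gamma_3/(2\sqrt N)}+4\sqrt6\,\sqrt{J\gamma_3}\,N^{-1/4}.
\tag{3}
$$

Our argument leads first to the following statement, proved in Appendix B.2. Appendix B.3 deduces Theorem 2 from it.

**Theorem 3.** *Under the hypotheses of Theorem 2, for all $N\ge1$,*

$$
\Delta\le-\frac{(J-2)^2}{N\lambda+2J-2}+\frac{13\gamma_3}{\sqrt{(J-2)N}}.
\tag{4}
$$

*If $N>169\gamma_3^2/(J-2)^3$, then also*

$$
\Delta\le-\Big(1-\frac{13\gamma_3}{(J-2)^{3/2}\sqrt N}\Big)\frac{(J-2)^2}{N\lambda+2J-2}<0.
\tag{5}
$$

Theorem 3 separates the roles of the prediction and the budget.

- **(i) Prediction accuracy.** For a fixed payoff law, Equation (3) certifies dominance only when $\lambda=O(N^{-3/4})$. In Equation (5), $\lambda$ affects the size of the guaranteed gain but not its sign.
- **(ii) Simulation budget.** The threshold on $N$ does not involve the target. When $\gamma_3=O(J^{3/2})$, it is also bounded in $J$. Appendix C shows that dominance can fail when $N\le\gamma_3^2/(16J^3)$.

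## 5 CONCLUSION

The non-Gaussian risk bound for NISE follows from an increment inequality applied to a single simulated path. The same calculation improves the remainder and gives dominance for every target at a finite budget. Like the original theorems, these results assume the exact covariance.

## 6 AI DISCLOSURE

The proofs and text of this paper were produced by an AI system. They have not been checked by a proof assistant.

## A DISCUSSION OF THE CLOSEST REFERENCES

**Anonymous (2026).** The estimator and the statements of Theorems 1 and 2 come from this work. We also retain three standard steps of its proof: the whitened expansion of the risk, the leave-one-out centering, and Jensen's inequality for a reciprocal. Our Lemma 1 replaces its analysis of the Jacobian and divergence (its Lemma 2), its Gaussian smoothing (its Lemma 3), and its Stein discrepancy estimate (its Lemma 4). There is then no smoothing error to control and no bandwidth to choose.

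**Stein (1956); Brown (1966).** Stein expands the risk of $(1-b/(a+\|X\|^2))X$ using low-order moments. For large $a$, the error is small relative to the gain, uniformly in the mean. Brown generalizes the argument; see Brown & Zhao (2012, Section 8) for an account. The idea of measuring the error relative to the gain goes back to these papers. In our setting the estimator is prescribed and has no parameter $a$ to enlarge. The small quantity is instead the contribution of one path.

**Fathi et al. (2022).** Their Theorem 3.1 bounds the excess risk of the untruncated James–Stein rule by a multiple of $\mathbb E\|X\|^{-2}$, which is the form of Equation (12) below. It assumes a Stein kernel bounded above and below. Assumption 1 supplies no such kernel, and in particular allows discrete payoff laws.

## B PROOFS OF THE MAIN RESULTS

**Notation.** Let $c,\rho,f$ be as in Equation (2). Then $1\le c\le J$, $\|x\|\le\rho(x)$, and

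$$
\|f(x)\|\le 1/\rho(x)\le 1/\sqrt c .
\tag{6}
$$

Set $\beta:=\gamma_3/\sqrt N$ and $D:=N\lambda+2J-2$, and define

$$
v_n:=\frac{\Sigma_Y^{-1/2}(Y^{(n)}-\theta)}{\sqrt N},\qquad
\zeta:=\sum_{n=1}^N v_n,\qquad
\mu:=\Sigma^{-1/2}(\theta-\tilde\theta),\qquad z:=\mu+\zeta .
$$

The $v_n$ are i.i.d. and satisfy

$$
\mathbb E v_n=0,\qquad N\,\mathbb E[v_nv_n^\top]=I_J,\qquad N\,\mathbb E\|v_n\|^3=\beta .
\tag{7}
$$

Also $\zeta=\Sigma^{-1/2}(\hat\theta-\theta)$, $\mathbb E\|\zeta\|^2=J$, $\|\mu\|^2=N\lambda$, and $W=\|z\|^2$. Hence $\hat\alpha=1-c/\rho(z)^2$, including when $W=0$. It follows that $\Sigma^{-1/2}(\hat\theta_{\rm NISE}-\theta)=\hat\alpha z-\mu=\zeta-cf(z)$, and so

$$
\Delta=c^2\,\mathbb E\|f(z)\|^2-2c\,\mathbb E[\zeta^\top f(z)].
\tag{8}
$$

Equations (6) and (7) make every expectation below finite.

### B.1 Supporting Lemma

**Lemma 1** (One increment). *For $x,v\in\mathbb R^J$, write $r=\rho(x)$ and $p=x/r$. Then*

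$$
r\,\|f(x+v)\|\le1+\frac{\|v\|}{\sqrt c},\qquad
r^2\,v^\top\big(f(x+v)-f(x)\big)\ge\|v\|^2-2(v^\top p)^2-\frac{5\|v\|^3}{\sqrt c}.
\tag{9}
$$

*Proof.* Put $y=x+v$, $s=\rho(y)$, and $q=y/s$. Since $r\le s+\|v\|$, Equation (6) gives $r\|f(y)\|\le r/s\le1+\|v\|/\sqrt c$.

For the second inequality, the definition of $f$ gives the identity

$$
r^2\,v^\top\big(f(y)-f(x)\big)=\|v\|^2-(s^2-r^2)\,\frac{v^\top y}{s^2}.
$$

The map $t\mapsto\max\{t,c\}$ is 1-Lipschitz, so $|s^2-r^2|\le\big|\|y\|^2-\|y-v\|^2\big|\le2|v^\top y|+\|v\|^2$. Using Equation (6) again,

$$
(s^2-r^2)\,\frac{v^\top y}{s^2}\le2(v^\top q)^2+\frac{\|v\|^3}{\sqrt c}.
$$

Finally, $p$ and $q$ are the Euclidean projections of $x/\sqrt c$ and $y/\sqrt c$ onto the closed unit ball. Projection onto a closed convex set does not increase distances, so $\|q-p\|\le\|v\|/\sqrt c$. Therefore

$$
(v^\top q)^2-(v^\top p)^2\le\|v\|^2\,\|q-p\|\,\|q+p\|\le\frac{2\|v\|^3}{\sqrt c}.
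$$

The three displays together prove the claim. □

### B.2 Proof of Theorem 3

*Proof.* Let $v=v_N$ and $x=z-v$, which are independent. Write $r=\rho(x)$, $p=x/r$, and $A=\mathbb E[r^{-2}]$.

*Step 1: the cross term.* By symmetry among the paths, $\mathbb E[\zeta^\top f(z)]=N\,\mathbb E[v^\top f(z)]$. By independence, $\mathbb E[v^\top f(x)]=0$. Apply Lemma 1, average over $v$ with Equation (7), and use $\|p\|\le1$:

$$
\begin{aligned}
\mathbb E[\zeta^\top f(z)]
&=N\,\mathbb E\big[v^\top\big(f(x+v)-f(x)\big)\big]\\
&\ge\mathbb E\Big[r^{-2}\Big(J-2\|p\|^2-\frac{5\beta}{\sqrt c}\Big)\Big]
\ \ge\ \Big(c-\frac{5\beta}{\sqrt c}\Big)A .
\end{aligned}
\tag{10}
$$

*Step 2: the square term.* Since $\mathbb E\|v\|^2=J/N$, both $c\,\mathbb E\|v\|$ and $\sqrt c\,\mathbb E\|v\|^2$ are at most $J^{3/2}/\sqrt N$. This is at most $\beta$, because $\gamma_3\ge J^{3/2}$ by Jensen's inequality. Lemma 1 and independence now give

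$$
c^2\,\mathbb E\|f(z)\|^2\le\big(c^2+2c^{3/2}\,\mathbb E\|v\|+c\,\mathbb E\|v\|^2\big)A\le\big(c^2+3\sqrt c\,\beta\big)A .
\tag{11}
$$

*Step 3: conclusion.* Substituting Equations (10) and (11) into Equation (8) yields

$$
\Delta\le-\big(c^2-13\sqrt c\,\beta\big)A .
\tag{12}
$$

We have $r^2\ge c$ and $\mathbb E[r^2]\le c+\mathbb E\|x\|^2\le c+N\lambda+J=D$. Hence $1/D\le A\le1/c$, the lower bound by Jensen's inequality. Equation (12) therefore gives $\Delta\le-c^2/D+13\beta/\sqrt c$, which is Equation (4).

If $N>169\gamma_3^2/c^3$, the bracket in Equation (12) is positive, and $A\ge1/D$ gives Equation (5). □

### B.3 Proof of Theorem 2

*Proof.* Equation (4) gives $\Delta+c^2/D\le13\beta$. Equations (6) and (8), with $\mathbb E\|\zeta\|\le\sqrt J$ and $D\ge c$, give $\Delta+c^2/D\le c+2\sqrt{cJ}+c\le4J$. The smaller of two positive numbers is at most their geometric mean, so

$$
\Delta\le-\frac{c^2}{D}+\sqrt{52J\beta}\le-\frac{c^2}{D+3\beta/2}+\sqrt{96J\beta}.
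$$

Since $\sqrt{96J\beta}=4\sqrt6\sqrt{J\gamma_3}\,N^{-1/4}$, this is Equation (3). □

### B.4 Proof of Theorem 1

*Proof.* By conditioning, we may take $\tilde\theta$ fixed. For every $N$, the vector $\hat\theta$ has the law of an average of $N$ independent $\mathcal N(\theta,N\Sigma)$ vectors. In this representation, $\Delta$, $\gamma_3$, and $N\lambda=L_M(\tilde\theta,\theta)$ do not depend on $N$. Let $N\to\infty$ in Equation (4). □

## C SHARPNESS OF THE BUDGET THRESHOLD

Because $J\le3(J-2)$, the following example matches the threshold of Theorem 3 up to an absolute constant.

**Proposition 1.** *Let $J\ge3$, $\gamma>0$, and $1\le N\le\gamma^2/(16J^3)$. There are a payoff law satisfying Assumption 1 with $\gamma_3=\gamma$ and a target for which $\Delta>0$.*

*Proof.* Put $a=J^3/\gamma^2$, so that $Na\le1/16$. Let $Y^{(1)}=0$ with probability $1-a$. Otherwise let it be uniform on the $2J$ points $\pm\sqrt{J/a}\,e_i$, where the $e_i$ are the coordinate vectors. Then $\theta=0$, $\Sigma_Y=I_J$, and $\gamma_3=\gamma$. Choose the target so that $\|\mu\|^2=c$.

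The event $\zeta\ne0$ has probability at most $Na\le1/16$, so Cauchy–Schwarz gives $\mathbb E\|\zeta\|\le\sqrt J/4$. When $\zeta=0$, we have $c^2\|f(z)\|^2=c$. Equations (6) and (8), with $J\le3c$, give

$$
\Delta\ge\frac{15c}{16}-\frac{\sqrt{cJ}}{2}\ge\Big(\frac{15}{16}-\frac{\sqrt3}{2}\Big)c>0 .\qquad\square
$$
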